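# Optimal differentially private vector sums for normally distributed data

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines, up to universal constants, the smallest error with which the sum of n Gaussian vectors can be released under differential privacy. The answer holds for every list of standard deviations, every ε ≤ 1 and every δ ≤ c/n. It improves Poulsen's bound for the Elliptical Gaussian Mechanism: the new mechanism has δ = 0, puts no condition on the variances, and its error includes the effect of clipping. A lower bound shows that no mechanism does better. The optimal error groups the coordinates into about log log(nε²) blocks, whose privacy costs add linearly even under approximate privacy. I also determine the optimal error of the sum when the mean is unknown.

## 1 Introduction

Many analyses of sensitive data begin by adding up one vector per person. Differential privacy makes the sum safe to publish at the price of some error. The price is lower when a few coordinates carry most of the variance, since the noise can be shaped to fit the data.

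Poulsen [1] studied this for Gaussian data with known mean and standard deviations σ₁ ≥ … ≥ σ_d. He bounded the noise of one mechanism and left open the clipping error, its best trade-off against the noise, and the case of an unknown mean.

Here I optimize over all mechanisms. Put

$$m=n\varepsilon^2,\qquad k_r=m\,2^{1-2^r},\qquad s_r=\sum_{j\le k_r}\sigma_j,\qquad \Lambda=\Big(\sum_{r\ge0}2^{r/3}s_r^{2/3}\Big)^3 .$$

Theorem 2 shows that the optimal squared error is of order

$$\mathcal R=\frac{\Lambda}{\varepsilon^2}+n\sum_{j>m}\sigma_j^2. \tag{1}$$

Theorem 3 shows that it becomes $(\Lambda+\|\sigma\|_1^2)/\varepsilon^2$ when the mean is unknown.

## 2 Definitions & Preliminaries

**The dataset** $X$ has independent rows $x_1,\dots,x_n\sim\mathcal N(\mu,\operatorname{diag}(\sigma_j^2))$ in $\mathbb R^d$, with known $\sigma_1\ge\dots\ge\sigma_d>0$. A rotation reduces any known nonsingular covariance to this form. Throughout, $0<\varepsilon\le1$, the letters $c,C$ denote positive universal constants that may change between lines, and $\odot$ is the coordinatewise product.

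**Definition 2.1** ([2]). *A mechanism $M$ is $(\varepsilon,\delta)$-DP if $\Pr[M(X)\in E]\le e^\varepsilon\Pr[M(X')\in E]+\delta$ for all events $E$ and all $X,X'\in\mathbb R^{n\times d}$ that differ in one row. It is $\varepsilon$-DP if $\delta=0$.*

I use post-processing, composition and group privacy as in [2].

**Error Measure.** The target is $S=\sum_i x_i$, and $\operatorname{Err}(M)=\mathbb E\|M(X)-S\|^2$. I call $M$ *α-accurate* if $\Pr[\|M(X)-S\|\le\alpha]\ge0.9$. Both are taken over the data and the mechanism.

The Hellinger distance, given by $\mathsf h(P,Q)^2=\int(\sqrt{dP}-\sqrt{dQ})^2$, satisfies $\mathsf h^2\le\min(\mathrm{KL},2\mathrm{TV})$. Cauchy–Schwarz gives

$$|\mathbb E_PF-\mathbb E_QF|\le \mathsf h(P,Q)\sqrt{2\mathbb E_PF^2+2\mathbb E_QF^2}. \tag{2}$$

If $N$ is a random measure of total mass $Z\in(0,\infty)$, then $x\le\sqrt x$ on $[0,1]$ and Cauchy–Schwarz give

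$$\mathbb E[N(E)/Z]\le\sqrt{\mathbb E N(E)\cdot\mathbb E[1/Z]}. \tag{3}$$

### 2.1 Gaussian Random Variables

Let $\gamma$ be the standard Gaussian measure. For $g\sim\gamma$ and $\ell$-Lipschitz $F$, Gaussian concentration states that $\mathbb Ee^{F(g)}\le e^{\mathbb EF+\ell^2/2}$ and $\Pr[F>\mathbb EF+\ell\sqrt{2t}]\le e^{-t}$.

Take $a_1,\dots,a_k>0$ and $\kappa\ge1$ with $\sum a_j\le A$ and $\max a_j\le A/\kappa$. Define

$$\|v\|_a^2=\sum_j a_jv_j^2,\qquad \mathcal K=\{\lambda:\|\lambda\|_a\le2\sqrt A\},\qquad H(z)=\max_{\lambda\in\mathcal K}\big(\langle\lambda,z\rangle-\tfrac12\|\lambda\|^2\big).$$

Let $\omega$ be the measure with density $(2\pi)^{-k/2}e^{-H}$, and let $E_t=\{z:\|z\|_a>4t\sqrt A\}$.

**Lemma 2.1.** *We have $\omega(\mathbb R^k)\le3$, and $\omega(E_t)\le9e^{-\kappa t}$ for $t\ge1$.*

**Proof**

Lagrangian duality gives

$$H(z)=\min_{\nu\ge0}\Big(\frac12\sum_j\frac{z_j^2}{1+\nu a_j}+2\nu A\Big).$$

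Split the range of $\nu$ into the intervals $[(\ell-1)/A,\ell/A]$. Since $\prod_j(1+\ell a_j/A)^{1/2}\le e^{\ell/2}$,

$$\omega\le\sum_{\ell\ge1}e^{2-3\ell/2}\,\mathcal N\big(0,\operatorname{diag}(1+\ell a_j/A)\big).$$

The weights sum to at most 3, and those with $\ell>\kappa t$ sum to at most $6e^{-\kappa t}$. For $\ell\le\kappa t$ all variances are at most $2t$. Concentration then gives $\|z\|_a\le\sqrt{2t}(\sqrt A+\sqrt{2tA})\le4t\sqrt A$, except with probability $e^{-\kappa t}$. ■

## 3 Algorithms

### 3.1 The Elliptical Gaussian Mechanism for Gaussian data

Let $\sigma_{opt}$ be the smallest standard deviation that makes the Gaussian mechanism $(\varepsilon,\delta)$-DP at sensitivity 1 [3]. Following work of Pagh and Lebeda, Poulsen centres the data, scales coordinate $j$ in proportion to $\sigma_j^{-1/2}$, clips each row to a ball and adds Gaussian noise.

**Theorem 1** ([1, Theorem 4]). *If $\mu$ is known and $\ln n\le\|\sigma\|^2/(18\sigma_1^2)$, the expected squared norm of the noise is at most*

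$$4\sigma_{opt}^2\|\sigma\|_1\big(\sqrt{8\ln n}\,\|\sigma\|+\|\sigma\|_1\big).$$

### 3.2 Later mechanisms

Aumüller, Lebeda, Nelson and Pagh [4] use the same scaling and find the centre privately, with $n$ growing like $\sqrt d$. Dagan, Jordan, Yang, Zakynthinou and Zhivotovskiy [5] remove this dependence on $d$. On the scale of the sum, their squared noise is $\tilde O(\|\sigma\|_1^2\ln(1/\delta)/\varepsilon^2)$. They also prove a lower bound for estimating $\mu$ that is tight up to logarithms. Such a bound says nothing about $S$ when the sampling error dominates.

Under pure privacy, Chen, Ding, Majid and McKelvie [6] estimate a shrunken empirical mean. Their bounds hide logarithmic factors and concern the regime $n\gtrsim d/\varepsilon$. Gaussian noise is known to be nearly optimal within restricted classes, namely unbiased mechanisms on bounded domains [7] and additive noise in high dimension [8]. Gaucher et al. [9] show that dimension-free bounds fail for unknown covariance, so I keep $\sigma$ known.

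## 4 Gaussian Data

### 4.1 Clipping projections

Call a group of coordinates *$(s,\kappa)$-flat* if its standard deviations have sum at most $s$ and maximum at most $s/\kappa$. As in [1], multiply coordinate $j$ by $b_j=\sqrt{A/(s\sigma_j)}$. The new variances $a_j=A\sigma_j/s$ meet the conditions of Section 2.1, and

$$\|z\odot b^{-1}\|=(s/A)\|z\|_a. \tag{4}$$

Let $\psi(t)=\max(-\eta,\min(t,\eta))$. Algorithm 1 is an exponential mechanism [10] that clips the one-dimensional projections of each row. Clipping projections and averaging over Gaussian directions is an idea from non-private estimation, due to Catoni and Giulini [11].

**Algorithm 1** The mechanism for one block

> **Input:** $n'\le n$ rows on an $(s,\kappa)$-flat group, a centre $\hat\mu$, a budget $\varepsilon'\le\varepsilon$, a level $L\ge1$
>
> **Output:** an $\varepsilon'$-DP estimate of their sum
>
> 1. Set $\eta=\varepsilon'/4$, $A=\eta^2/(C_1L)$ and $\tilde x_i=(x_i-\hat\mu)\odot b$.
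> 2. Set $G_X(y)=\int_{2\mathcal K}\exp\big(\langle\lambda,y\rangle-\sum_i\psi(\langle\lambda,\tilde x_i\rangle)\big)\,d\gamma(\lambda)$.
> 3. Draw $y$ with density proportional to $1/G_X(y)$.
> 4. Return $n'\hat\mu+y\odot b^{-1}$.

**Lemma 4.1.** *Algorithm 1 is $\varepsilon'$-DP. Suppose that $\kappa\ge\max(1,m4^{-L})$ and that $\hat\mu$ is fixed, with $\sum_j(\hat\mu_j-\mu_j)^2/\sigma_j^2\le C_0^2\varepsilon^2$. If $C_1$ is large enough in terms of $C_0$, the expected squared error is at most $CC_1Ls^2/\varepsilon'^2$.*

**Proof**

Let $G(z)=\int_{2\mathcal K}e^{\langle\lambda,z\rangle}d\gamma(\lambda)$, so that $G(z)\le e^{\|z\|^2/2}$. Let $\lambda_0$ attain $H(z)$. Integrating only over $\lambda_0+\mathcal K$, and using symmetry and Markov's inequality,

$$G(z)\ge e^{H(z)}\int_{\mathcal K}e^{\langle w,z-\lambda_0\rangle}d\gamma(w)\ge e^{H(z)}\gamma(\mathcal K)\ge\tfrac34e^{H(z)}.$$

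So the probability measure $q$ with density proportional to $1/G$ satisfies $q\le\frac43\omega$. Since $G_X\ge e^{-n\eta}G$, the algorithm is well defined. Replacing a row changes $G_X$ and the normalizing constant by a factor of at most $e^{2\eta}$ each. This proves privacy.

Put $\xi(t)=t-\psi(t)$ and $\Xi(\lambda)=\sum_i\xi(\langle\lambda,\tilde x_i\rangle)$. For $\lambda\in2\mathcal K$, write $\langle\lambda,\tilde x_i\rangle=w+vg$ with $g$ standard normal. For large $C_1$,

$$v\le4\sqrt A\le\varepsilon,\qquad |w|\le4C_0\varepsilon\sqrt A\le\eta/2,\qquad \Pr[|vg|>\eta/2]\le p:=2e^{-C_1L/128}.$$

The function $w\mapsto\mathbb E\xi(w+vg)$ vanishes at 0 and has derivative in $[0,p]$ for $|w|\le\eta/2$. Also $|\xi(w+vg)|\le|vg|\,1\{|vg|>\eta/2\}$. From $e^x\le1+x+x^2e^{|x|}$ and Cauchy–Schwarz,

$$\ln\mathbb Ee^{\pm\Xi(\lambda)}\le n\big(p|w|+Cv^2\sqrt p\big)\le C(1+C_0)m\sqrt p\le m4^{-L}\le\kappa. \tag{5}$$

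Let $z=y-\sum_i\tilde x_i$. Then $G_X(y)=G(z)\ell_X(z)$, where $\ell_X(z)$ is the average of $e^{\Xi(\lambda)}$ under the law proportional to $e^{\langle\lambda,z\rangle}d\gamma$ on $2\mathcal K$. For fixed $z$ this law does not depend on $X$. Hence (5) and Jensen's inequality give $\mathbb E[\ell_X(z)^{\pm1}]\le e^\kappa$.

Given $X$, the law of $z$ is proportional to $dq/\ell_X$, and $1/\int\ell_X^{-1}dq\le\int\ell_X\,dq$. For $t\ge2$, (3) and Lemma 2.1 now give

$$\Pr[z\in E_t]\le e^\kappa\sqrt{q(E_t)}\le4e^{\kappa(1-t/2)}\le4e^{1-t/2}.$$

Thus $\mathbb E\|z\|_a^2\le CA$, and by (4) the error is at most $Cs^2/A$. ■

### 4.2 Dividing the budget

Define the blocks $B_r=\{j\le d:k_{r+1}<j\le k_r\}$ and the weights $w_r=2^{r/3}s_r^{2/3}$.

**Lemma 4.2.** *If $\mu$ is known, there is an $\varepsilon$-DP mechanism with $\operatorname{Err}(M)\le C\mathcal R$.*

**Proof**

For $j\in B_r$ we have $j\sigma_j\le s_r$. So $B_r$ is $(s_r,\max(1,k_{r+1}))$-flat, and $k_{r+1}=2m4^{-L}$ for $L=2^r$. Run Algorithm 1 on each nonempty block with this $L$, centre $\mu$ and budget $\varepsilon_r=\varepsilon w_r/\Lambda^{1/3}$.

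The budgets sum to at most $\varepsilon$. The errors sum to at most $C\sum_rw_r^3/\varepsilon_r^2\le C\Lambda/\varepsilon^2$. For $j>m$ output $n\mu_j$, which has error $n\sigma_j^2$. ■

### 4.3 Optimality of the error

Under approximate privacy one might expect the budgets $\varepsilon_r$ to add in squares. To rule this out, I build a membership test that multiplies one likelihood ratio from each block. It descends from fingerprinting and score attacks [12, 13].

Let $M$ be $(\varepsilon,\delta)$-DP with output $Y$, and let $P$ be the law of $(X,Y)$. Fix a row $i$. Let $P^0$ be the law of $(X,Y)$ when $M$ receives 0 in place of $x_i$. Under $P^0$, the row $x_i$ is independent of $Y$ and the other rows. The first lemma is a version of a standard fact [2].

**Lemma 4.3.** *There is a law $P'$ with $e^{-\varepsilon}\le dP'/dP^0\le e^\varepsilon$ and $\mathrm{TV}(P,P')\le\delta$.*

**Proof**

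Clip the density of $P$ to lie between $e^{-\varepsilon}$ and $e^\varepsilon$ times that of $P^0$. By privacy, this removes mass at most $\delta$ and adds mass at most $\delta$. Restore total mass 1, within the same bounds, by only adding or only removing mass. One of the two totals, added or removed, is still at most $\delta$, and each bounds the total variation distance. ■

I write $\mathbb E^0$ and $\mathbb E'$ for the corresponding expectations. Let $\Pi_R$ be the projection onto the centred ball of radius $R$, and let $\mathcal L(u,g)=\exp(\langle u,g\rangle-\|u\|^2/2)$. The next lemma is a Gaussian change of variables, as in Ramer [14].

**Lemma 4.4.** *Let $g\sim\gamma$. Fix a vector $v$, a positive diagonal matrix $D$ and an orthogonal projection $Q$, and put $u=\Pi_R(Q(v-Dg))$. Then*

$$\mathbb E\big[\mathcal L(u,g)\big(1+\operatorname{tr}(QD)\,1\{\|v-Dg\|<R\}\big)\big]\le1,\qquad \mathbb E\mathcal L(u,g)^2\le e^{R^2}.$$

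**Proof**

The map $\Pi_R\circ Q$ is the projection onto a convex set. It is therefore monotone, and its derivative $N$ is symmetric positive semidefinite almost everywhere. For $t\in\{1,2\}$, the Lipschitz map $\Psi(g)=g-tu(g)$ is injective, because

$$\langle\Psi(g)-\Psi(g'),D(g-g')\rangle\ge\langle g-g',D(g-g')\rangle.$$

The eigenvalues of $ND$ are nonnegative, so the Jacobian $\det(I+tND)$ is at least $1+t\operatorname{tr}(ND)\ge1$. Changing variables gives $\mathbb E[\mathcal L(tu,g)\det(I+tND)]\le1$.

The first claim follows from $t=1$, since $N=Q$ when $\|v-Dg\|<R$. The second follows from $t=2$ and $\mathcal L(u,g)^2=\mathcal L(2u,g)e^{\|u\|^2}$. ■

**Lemma 4.5.** *There is a constant $m_0$ such that, if $m\ge m_0$, $\delta\le1/n$ and $M$ is α-accurate, then $\alpha^2\ge c\Lambda/\varepsilon^2$.*

**Proof**

Translate so that $\mu=0$. Let $r_0\ge2$ be a constant chosen at the end, and put $m_0=2^{2^{r_0}}$. No constant $C$ in this proof depends on $r_0$.

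Only the indices $r\ge r_0$ with $k_r\ge1$ are used, and $L$ always means $2^r$. Let $\Lambda_0=(\sum_{r\ge r_0}w_r)^3$. Since $\sigma$ is non-increasing, $s_0\le m_0s_{r_0}$. So $\Lambda/\Lambda_0$ is bounded in terms of $r_0$. Set

$$p_r=\frac{w_r}{\Lambda_0^{1/3}},\quad \beta=10^6\varepsilon,\quad \theta_r=\frac{\beta p_r}{s_r},\quad R_r^2=\frac L{10},\quad \rho^2=\frac{\Lambda_0}{10\beta^2}.$$

Then $\sum p_r=1$ and $(R_r/\theta_r)^2=p_r\rho^2$. It suffices to derive a contradiction from $\alpha\le\rho/10$. Note that $k_r\ge1$ implies

$$\delta\le1/n\le2\varepsilon^22^{-L}. \tag{6}$$

*The test.* Let $Y_r,S_r$ be the restrictions of $Y,S$ to $B_r$. Put $T_r=S_r+Z_r$, where $Z_r\sim\mathcal N(0,\tau_r^2I)$ and $\tau_r^2=p_r\rho^2/(1000k_r)$. The $Z_r$ are independent of each other and of $(X,Y)$ under all three laws.

By Markov's inequality, $\sum\|Z_r\|^2\le\rho^2/100$ with probability at least 0.9. Hence

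$$\mathcal G=\Big\{\sum_r\|Y_r-T_r\|^2\le\rho^2/20\Big\}$$

has $P(\mathcal G)\ge0.8$. Put $J=1+\frac\beta{20}1_{\mathcal G}$, so that $J\le C$.

Let $g_r=(x_{i,j}/\sigma_j)_{j\in B_r}$ and

$$\mathcal F_r=\big(Y,x_1,\dots,x_{i-1},(T_{r'})_{r'<r}\big),\qquad V_r=(1_{\mathcal G},T_r).$$

Fix a version of the $P$-conditional law of $V_r$ given $\mathcal F_r$, with finite second moments. Let $\Gamma_r=\mathbb E_P[T_rT_r^{\mathsf T}\mid\mathcal F_r]$ and $K_r=2^{4L}$.

Call $r$ *regular* if $5K_r\le k_{r+1}$. An irregular index satisfies $L\le\log_2(2m)<9L$, so there are at most four. For irregular $r$, put $Q_r=I$. For regular $r$, let $Q_r$ project onto the orthogonal complement of $Y_r$ and the top $K_r-1$ eigenvectors of $\Gamma_r$ (all of them if there are fewer). Finally, put

$$u_r=\Pi_{R_r}\big(\theta_rQ_r(Y_r-T_r)\big),\qquad \mathcal L_r=\mathcal L(u_r,g_r),\qquad W_r=\prod_{r'<r}\mathcal L_{r'}.$$

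An empty block has $\mathcal L_r=1$.

*Step 1: the test is small when the row is absent.* Under $P^0$, the vector $g_r$ is independent of $Y$, the added noise, the other rows and the earlier $g_{r'}$. These determine $\mathcal F_r$, $Q_r$ and $W_r$. So Lemma 4.4 applies conditionally, with $D_r=\theta_r\operatorname{diag}(\sigma_j)_{j\in B_r}$.

For regular $r$, the kernel of $Q_r$ has dimension at most $K_r$, and $\sigma_j\le s_{r+1}/(5K_r)$ on $B_r$. Hence, for every $r$,

$$\operatorname{tr}(Q_rD_r)\ge t_r:=\beta p_r\Big(1-\frac{6s_{r+1}}{5s_r}\Big)_+\ge\beta(p_r-0.9\,p_{r+1}).$$

The last step uses $(1-x)_+\ge1-x^{2/3}$, the identity $(s_{r+1}/s_r)^{2/3}=2^{-1/3}p_{r+1}/p_r$, and $(18/25)^{1/3}<0.9$. Thus $\sum t_r\ge\beta/10$, while $t_r\le\beta p_r$.

Let $\chi_r=1\{\theta_r\|Y_r-T_r\|<R_r\}$. On $\mathcal G$, the indices with $\chi_r=0$ have $\sum p_r\le1/20$. Therefore $J\le\prod_r(1+t_r\chi_r)$. Integrating out the blocks from last to first gives

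$$\mathbb E^0\Big[J\prod_r\mathcal L_r\Big]\le1,\qquad \mathbb E^0W_r^2\le e^{R_r^2},\qquad \mathbb E^0[W_r^2\mathcal L_r^2]\le e^{2R_r^2}. \tag{7}$$

*Step 2: a typical row is almost independent of $V_r$.* Conditioning on earlier rows serves the same purpose here as in correlation rounding [15]. Let $I_{i,r}$ be the mutual information $I(x_i;V_r\mid\mathcal F_r)$ under $P$. By the chain rule and the independence of $Z_r$,

$$\sum_iI_{i,r}\le\ln2+I(S_r;T_r)=\ln2+\frac12\sum_{j\in B_r}\ln\Big(1+\frac{n\sigma_j^2}{\tau_r^2}\Big)\le1+\frac{\sqrt n\,s_r}{\tau_r}.$$

Since $s_r/\tau_r\le100\beta\sqrt{k_r}$, equation (6) gives

$$\frac1n\sum_iI_{i,r}\le C\varepsilon^22^{-L/2}. \tag{8}$$

Define laws $\tilde P,\tilde P',\tilde P^0$ as follows. Draw $(\mathcal F_r,x_i)$ from $P,P',P^0$ respectively, then draw $V_r$ from its $P$-conditional law given $\mathcal F_r$ alone. On the variables $(\mathcal F_r,x_i,V_r)$ we have $\mathrm{KL}(P\|\tilde P)=I_{i,r}$. The triangle inequality through $P$ and $\tilde P$ gives

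$$\mathsf h(P',\tilde P')\le2\sqrt{2\delta}+\sqrt{I_{i,r}}.$$

Let $c_r=1$ for regular $r$ and $c_r=e^{-2\varepsilon}$ otherwise. The variable $F_r=JW_r(\mathcal L_r-c_r)$ is a function of $(\mathcal F_r,x_i,V_r)$. Under $\tilde P^0$, the vector $g_r$ is standard normal and independent of $(J,W_r,u_r)$. Also $d\tilde P'/d\tilde P^0\in[e^{-\varepsilon},e^\varepsilon]$. With (7), this bounds the second moment of $F_r$ by $Ce^{2R_r^2}$ under both $P'$ and $\tilde P'$. By (2),

$$|\mathbb E'F_r-\tilde{\mathbb E}'F_r|\le Ce^{R_r^2}\big(\sqrt\delta+\sqrt{I_{i,r}}\big). \tag{9}$$

*Step 3: the decoupled expectation.* For irregular $r$ we have $\tilde{\mathbb E}'F_r\ge0$, because

$$\tilde{\mathbb E}'[JW_r\mathcal L_r]\ge e^{-\varepsilon}\tilde{\mathbb E}^0[JW_r]\ge e^{-2\varepsilon}\tilde{\mathbb E}'[JW_r].$$

For regular $r$ and a fixed vector $g$, put $\varphi(g)=\mathbb E_P[J(\mathcal L(u_r,g)-1)\mid\mathcal F_r]$. Then $\int\varphi\,d\gamma=0$ and $\|\varphi\|_1\le C$, where norms of $\varphi$ are taken under $\gamma$.

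Since $Q_rY_r=0$, the vector $u_r$ is $-\theta_rQ_rT_r$ times a scalar in $[0,1]$. Therefore

$$\mathbb E_P[u_ru_r^{\mathsf T}\mid\mathcal F_r]\preceq\theta_r^2Q_r\Gamma_rQ_r\preceq(\theta_r^2\operatorname{tr}\Gamma_r/K_r)\,I.$$

Let $(J^*,u_r^*)$ be a conditionally independent copy of $(J,u_r)$. Using $|e^x-1|\le|x|e^{|x|}$,

$$\|\varphi\|_2^2=\mathbb E_P\big[JJ^*(e^{\langle u_r,u_r^*\rangle}-1)\mid\mathcal F_r\big]\le CR_re^{R_r^2}\sqrt{\theta_r^2\operatorname{tr}\Gamma_r/K_r}.$$

Moreover, $\theta_r^2\,\mathbb E_P\operatorname{tr}\Gamma_r\le\theta_r^2(ns_r^2/k_{r+1}+k_r\tau_r^2)\le C4^L$. Hence $\mathbb E_P\|\varphi\|_1^2\le CR_re^{R_r^2}2^{-L}$. The same bound holds under $P^0$, by privacy, (6) and $\|\varphi\|_1\le C$.

Now $\mathbb E^0[W_r\varphi(g_r)]=0$ and $|dP'/dP^0-1|\le2\varepsilon$. Cauchy–Schwarz and (7) give

$$|\tilde{\mathbb E}'F_r|=|\mathbb E'[W_r\varphi(g_r)]|\le2\varepsilon\,\mathbb E^0\big[W_r\|\varphi\|_1\big]\le C\varepsilon e^{R_r^2}2^{-L/4}. \tag{10}$$

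*Step 4: the contradiction.* By (6) and (8)–(10), we have $\mathbb E'F_r\ge-e_{i,r}$ for numbers $e_{i,r}\ge0$ with

$$\frac1n\sum_ie_{i,r}\le C\varepsilon e^{L/10}2^{-L/4}\le C\varepsilon e^{-L/14}.$$

Choose $r_0$ so that these bounds sum to at most $\varepsilon$ over $r\ge r_0$. Then some row $i$ has $\sum_re_{i,r}\le\varepsilon$. For this row, chain the inequalities $\mathbb E'[JW_r\mathcal L_r]\ge c_r\mathbb E'[JW_r]-e_{i,r}$. Together with (7) and $P'(\mathcal G)\ge0.7$, this gives

$$e^\varepsilon\ge\mathbb E'\Big[J\prod_r\mathcal L_r\Big]\ge e^{-8\varepsilon}\mathbb E'J-\varepsilon\ge e^{-8\varepsilon}(1+35000\varepsilon)-\varepsilon.$$

This is impossible, since $e^{9\varepsilon}+\varepsilon e^{8\varepsilon}\le1+12000\varepsilon$ for $\varepsilon\le1$. ■

Lemmas 4.2 and 4.5 lead to the main theorem.

**Theorem 2.** *Let $n,d,\sigma$ be arbitrary, let $\varepsilon\le1$, and let $\mu$ be known. Let $\mathcal R$ be as in (1).*

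*(a) There is an $\varepsilon$-DP mechanism with $\operatorname{Err}(M)\le C\mathcal R$.*

*(b) If $0\le\delta\le c/n$, every α-accurate $(\varepsilon,\delta)$-DP mechanism has $\alpha^2\ge c\mathcal R$. In particular, every $(\varepsilon,\delta)$-DP mechanism has $\operatorname{Err}(M)\ge c\mathcal R$.*

**Proof**

Part (a) is Lemma 4.2. For (b), take $\mu=0$ and first assume $m\ge m_0$. Lemma 4.5 handles the first term of $\mathcal R$.

For the second term, restrict all vectors to the coordinates $j>m$ and put $v^2=n\sum_{j>m}\sigma_j^2$. Let $U$ be a unit vector in the direction of $Y$. Each of these $\sigma_j$ is at most $2s_0/m$, so $\mathbb E'\langle U,x_i\rangle\le4\varepsilon s_0/m$. Applying (2) and summing over $i$,

$$\mathbb E\langle U,S\rangle\le4s_0/\varepsilon+C\sqrt{n\delta}\,v.$$

We always have $\langle U,S\rangle\ge-\|S\|$. When $\|Y-S\|\le\alpha$, we have $\langle U,S\rangle\ge\|S\|-2\alpha$. Also $\mathbb E\|S\|\ge\sqrt{2/\pi}\,v$, because $v\|S\|\ge\sum_{j>m}\sqrt n\,\sigma_j|S_j|$. Hence

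$$\mathbb E\langle U,S\rangle\ge\big(\sqrt{2/\pi}-2\sqrt{0.1}\big)v-2\alpha\ge0.16v-2\alpha.$$

Since $s_0\le\sqrt\Lambda\le C\varepsilon\alpha$ and $n\delta\le c$, we obtain $v\le C\alpha$.

Now let $m<m_0$. From $s_r^2\le k_r\|\sigma\|^2$ we get $\mathcal R\le Cn\|\sigma\|^2$, so it suffices to show $\alpha^2\ge cn\|\sigma\|^2$. If $n\ge m_0$, this follows from the first case applied with the larger parameter $\varepsilon=\sqrt{m_0/n}$. If $n<m_0$, it follows from group privacy, which gives

$$0.9e^{-m_0}-n\delta\le\sup_y\Pr[\|S-y\|\le\alpha]\le e\prod_j\Big(1+\frac{2n\sigma_j^2}{\alpha^2}\Big)^{-1/2}\le\frac{2\alpha}{\sqrt n\|\sigma\|}.$$

The middle step is Markov's inequality for $e^{-\|S-y\|^2/\alpha^2}$. Finally, every mechanism is $\sqrt{10\operatorname{Err}(M)}$-accurate, which gives the last claim. ■

### 4.4 Unknown mean

Lemma 4.1 tolerates an inexact centre. The next lemma supplies one and is proved in Appendix A.

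**Lemma 4.6.** *Suppose $0<\delta<1$ and $n\varepsilon\ge C\ln(2/\delta)$. On an $(s,\kappa)$-flat group with $\kappa\ge\max(1,m)$, there is an $(\varepsilon,\delta)$-DP mechanism that, for every $\mu$, returns a point within $Cs/\varepsilon$ of $n\mu$ with probability at least 0.99.*

**Theorem 3.** *Let $\mathcal R'=(\Lambda+\|\sigma\|_1^2)/\varepsilon^2$.*

*(a) If $0<\delta<1$ and $n\varepsilon\ge C\ln(2/\delta)$, there is an $(\varepsilon,\delta)$-DP mechanism that is $C\sqrt{\mathcal R'}$-accurate for every $\mu\in\mathbb R^d$.*

*(b) If $\delta\le c\varepsilon^2/n$, every $(\varepsilon,\delta)$-DP mechanism that is α-accurate for every $\mu$ has $\alpha^2\ge c\mathcal R'$.*

**Proof**

(a) The coordinates $j>m$ form a $(\|\sigma\|_1,\max(1,m))$-flat group. Apply Lemma 4.6 to them with budget $(\varepsilon/3,\delta/2)$. On these coordinates $\mathbb E\|S-n\mu\|^2\le\|\sigma\|_1^2/\varepsilon^2$, so the result also estimates $S$.

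If $m\ge1$, the remaining coordinates become $(m,m)$-flat after division by $\sigma_j$. Split the rows into halves. Apply Lemma 4.6 to each half with budget $(\varepsilon/3,\delta/2)$, and divide by the number of rows. With probability 0.99, each resulting centre meets the condition of Lemma 4.1 with a universal $C_0$.

Now run the block mechanisms of Lemma 4.2 on each half, with total budget $\varepsilon/3$ and the independent centre from the other half. Add the two results. Each row enters three stages, so composition gives privacy. Markov's inequality and a union bound give accuracy.

(b) Theorem 2 gives $\alpha^2\ge c\mathcal R$. Since $s_0^2\le\Lambda$, it remains to bound $s=\sum_{j>m}\sigma_j$. Restrict all vectors to these coordinates, and fix the other means at 0. By the bound on $\mathcal R$ and Markov's inequality, $\|Y-n\mu\|<\alpha':=C\alpha$ with probability at least 0.8, for every $\mu$.

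Put $U=\Pi_1((Y-n\mu)/\alpha')$ and $g_i=(x_i-\mu)\odot\sigma^{-1}$. Let $\mathcal A$ be the event that, for every $i$, the likelihood of $Y$ given $X$ is at most $2e^\varepsilon$ times its likelihood when $x_i$ is replaced by 0. This event depends only on $(X,Y)$, and privacy gives $P(\mathcal A^c)\le2n\delta$.

For fixed $\mu$, the variable $1_{\mathcal A}\langle U,g_i\rangle$ has second moment at most $2e$ under $P$ and $P'$. By (2) and Cauchy–Schwarz,

$$\mathbb E[1_{\mathcal A}\langle U,g_i\rangle]\le\mathbb E'\langle U,g_i\rangle+\sqrt{eP'(\mathcal A^c)}+C\sqrt\delta\le2\varepsilon+C\sqrt{n\delta}\le C\varepsilon.$$

Draw $\mu=\sigma\odot\zeta$ with $\zeta\sim\mathcal N(0,t^2I)$. Integration by parts in $\zeta$, with $(X,Y)$ fixed, gives

$$\mathbb E\Big[1_{\mathcal A}\Big\langle U,\sum_ig_i-\zeta/t^2\Big\rangle\Big]=-\mathbb E[1_{\mathcal A}\operatorname{div}_\zeta U]\ge\frac{ns}{\alpha'}(0.8-2n\delta).$$

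Here $-\operatorname{div}_\zeta U$ is nonnegative, and equals $ns/\alpha'$ when $\|Y-n\mu\|<\alpha'$. Letting $t\to\infty$ yields $s\le C\varepsilon\alpha$. ■

## 5 Evaluation

Since $\sigma_j\le\|\sigma\|_1/j$, and $2^r\le\log_2(2m)$ whenever $s_r>0$,

$$\mathcal R\le\mathcal R'\le C\|\sigma\|_1^2\ln(e+m)/\varepsilon^2.$$

For the Gaussian mechanism, the event that the privacy loss exceeds $2\varepsilon$ shows that $\delta\ge\frac\varepsilon2\Pr[\mathcal N(0,1)>2\varepsilon\sigma_{opt}]$. Hence $\sigma_{opt}^2\ge c\ln(\varepsilon/\delta)/\varepsilon^2$ for $\delta\le\varepsilon/8$. So for $\delta\le\min(1/n,\varepsilon/8)$, the new bounds are at most a constant times the bound of Theorem 1, and the gain is unbounded as $\delta\to0$.

The gain can also be unbounded for polynomially small $\delta$. The table evaluates (1) for $d\le m$ and large $m$. It includes Zipf profiles like those used in [1], for which the constants depend on the exponent $a$.

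| Standard deviations | Optimal error divided by $\lVert\sigma\rVert_1^2/\varepsilon^2$ |
|---|---|
| $\sigma_j=j^{-a}$ with $0\le a<1$ | $\Theta(\ln(2m/d))$ |
| $\sigma_j=j^{-a}$ with $a>1$ | $\Theta(\ln m)$ |
| $\sigma_j=j^{-1}\ln^{-3/2}(e^2m/j)$ with $d=\lfloor m\rfloor$ | $\Theta((\ln\ln m)^3)$ |

The corresponding factor in the bounds of [1] and [5] is at least of order $\ln(\varepsilon/\delta)$.

In the last row, every $w_r$ is $O(1)$, and all but a bounded number of the nonzero ones are $\Theta(1)$. Each block alone can therefore be released with error $O(1/\varepsilon^2)$. The cube of the number of blocks appears because their budgets must add linearly.

## 6 Discussion & Future work

With a known mean, allowing $\delta$ up to $c/n$ saves at most a constant factor over pure privacy. The logarithms that remain in the optimal error come from the rare large projections of the rows, which an accurate sum has to reflect.

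### 6.1 Limitations

I do not know how to run the mechanisms in polynomial time. The constants are large, so Theorem 1 may give a smaller numerical bound at moderate sizes. The accuracy analysis assumes Gaussian data with known covariance, although privacy holds for all inputs. No optimality is claimed for $\varepsilon>1$ or for $\delta$ outside the stated ranges.

## 7 Conclusion

The sum of $n$ Gaussian vectors can be released under pure differential privacy with squared error of order $\Lambda/\varepsilon^2+n\sum_{j>n\varepsilon^2}\sigma_j^2$. No mechanism with $\delta\le c/n$ does better, for any variance profile. Under the conditions of Theorem 3, not knowing the mean changes only the second term, to $\|\sigma\|_1^2/\varepsilon^2$. The main remaining question is whether these errors can be reached efficiently.

## Appendix

## A Proof of Lemma 4.6

The construction follows the restricted exponential mechanism of Brown et al. [16], which uses propose-test-release [17]. It differs in the score and in an auxiliary coordinate $h$.

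**The mechanism.** Put $\eta=\varepsilon/128$, $\tau=n\eta/4$ and $A=c_1\eta^2$, for a small constant $c_1$. Let $\tilde x_i=x_i\odot b$. For $(y,h)\in\mathbb R^k\times\mathbb R$, define

$$F_X(y,h)=\min_{\lambda\in\mathcal K}\sum_i\psi\Big(\frac{h+\|\lambda\|^2/2-\langle\lambda,y\rangle}n+\langle\lambda,\tilde x_i\rangle\Big),$$

$$d\nu=(2\pi)^{-k/2}e^{-h}\,dy\,dh,\qquad dN_X=e^{16\min(F_X,0)}1\{F_X\ge-\tau\}\,d\nu.$$

Let $Z_X$ be the mass of $N_X$. Call $X$ *safe* if $\nu\{F_X\ge-\tau\}\le\frac\delta4e^{16\tau}Z_X$.

Add Laplace noise of scale $2/\varepsilon$ to the Hamming distance from $X$ to the unsafe datasets, capped at $n$. If the result exceeds $1+\frac2\varepsilon\ln\frac1\delta$, draw $(y,h)\sim N_X/Z_X$ and return $y\odot b^{-1}$. Otherwise return 0.

**Deterministic bounds.** For real numbers $v_1,\dots,v_n$, put

$$\Delta=\max\Big(\Big|\sum_i\psi(v_i)\Big|,\ \sum_i|v_i|-\frac{n\eta}{16}\Big).$$

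I claim that $nw\ge32\Delta$ implies

$$\sum_i\psi(w+v_i)\ge\min(nw/8,\ n\eta/2). \tag{11}$$

If $w\le2\eta$, then $\sum|v_i|\le n\eta/8$. At least $3n/4$ indices have $|v_i|\le\eta/2$, and for each of them $\psi(w+v_i)-\psi(v_i)\ge w/4$. The sum is thus at least $3nw/16-nw/32$.

If $w>2\eta$, then $\sum|v_i|\le nw/16$. At least $7n/8$ indices have $|v_i|\le w/2$ and contribute $\eta$ each, so the sum is at least $3n\eta/4$. This proves (11). The mirror statement holds for $-w$.

Write $\Delta(\lambda)$ for the value at $v_i=\langle\lambda,\tilde x_i\rangle$, and let $\lambda_y$ attain $H(y)$. Define

$$D(y)=\max_{\lambda\in\mathcal K}\big(32\Delta(\lambda)-\tfrac12\|\lambda-y\|^2\big),\qquad V_X=\int e^{-D}d\gamma,\qquad U_X(E)=\int_Ee^{32\Delta(\lambda_y)}d\omega(y).$$

By (11), $h\ge\|y\|^2/2+D(y)$ implies $F_X\ge0$. For $0\le t<2\tau$, the mirror statement at $\lambda_y$ shows that $F_X\ge-t$ implies $h\ge H(y)-32\Delta(\lambda_y)-8t$. Integrating over $h$ gives

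$$\nu\{F_X\ge0\}\ge V_X,\qquad \nu\{y\in E,\ F_X\ge-t\}\le e^{8t}U_X(E). \tag{12}$$

Hence $Z_X\ge V_X>0$, and

$$N_X\{y\in E\}=\int_0^\infty16e^{-16t}\,\nu\{y\in E,\ F_X\ge-\min(t,\tau)\}\,dt\le2U_X(E)<\infty. \tag{13}$$

**Privacy.** Replacing one row changes $F_X$ by at most $2\eta$. For safe neighbours $X,X'$ this gives

$$N_X(E)\le e^{\varepsilon/4}N_{X'}(E)+\delta_1Z_X,\qquad \delta_1=e^{\varepsilon/4}\delta/4.$$

Exchanging $X$ and $X'$ gives $(1-\delta_1)Z_{X'}\le e^{\varepsilon/4}Z_X$. The two normalized laws are therefore $(\varepsilon/2,2\delta_1)$-indistinguishable, and $2\delta_1\le\delta$. The test costs a further $\varepsilon/2$. If either neighbour is unsafe, each passes the test with probability at most $\delta/2$. So the mechanism is $(\varepsilon,\delta)$-DP.

**Accuracy.** The test is invariant and the draw is equivariant under translation, so take $\mu=0$.

The quantity $\Delta(\lambda)$ is the largest of three sums $\sum_i\phi(\langle\lambda,\tilde x_i\rangle)$, with $\phi\in\{\psi,-\psi,|\cdot|-\eta/16\}$. Each $\phi$ is 1-Lipschitz. Each sum has mean at most 0 if $c_1\le1/1024$, and is $2\sqrt{nA}$-Lipschitz in the standardized data.

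Let $\epsilon_i$ be independent random signs. The contraction inequality [18, Lemma 5] states that, for 1-Lipschitz $\phi$ and arbitrary functions $o$ and $v_i$,

$$\mathbb E\sup_\lambda\Big[o(\lambda)+\sum_i\epsilon_i\phi(v_i(\lambda))\Big]\le\mathbb E\sup_\lambda\Big[o(\lambda)+\sum_i\epsilon_iv_i(\lambda)\Big].$$

By symmetrization and contraction, each of the three suprema making up $D(y)$ has mean at most

$$2\,\mathbb E\sup_\lambda\Big[32\Big\langle\lambda,\sum_i\epsilon_i\tilde x_i\Big\rangle-\tfrac14\|\lambda-y\|^2\Big]\le2048\,nA.$$

Gaussian concentration now bounds both $\mathbb Ee^{D(y)}$ and $\mathbb Ee^{32\Delta(\lambda)}$ by $3e^{CnA}$. With Jensen's inequality,

$$\mathbb E[1/V_X]\le3e^{CnA},\qquad \mathbb EU_X(E)\le3e^{CnA}\omega(E).$$

Choose $c_1$ so that $CnA\le\min(\kappa,\tau/4)$. By (3), (13) and Lemma 2.1, the draw lands in $E_t$ with probability at most $Ce^{\kappa(1-t/2)}$. This is below 0.005 for a large constant $t$. Outside $E_t$, equation (4) bounds the error by $Cs/\varepsilon$.

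It remains to show that the test passes. Markov's inequality, applied to $\sqrt{U_X(\mathbb R^k)/V_X}$, shows that $U_X(\mathbb R^k)\le e^\tau V_X$ except with probability $Ce^{-\tau/4}$. On this event, let $X'$ differ from $X$ in at most $n/32$ rows. Then $|F_{X'}-F_X|\le\tau/4$, so (12) gives

$$\nu\{F_{X'}\ge-\tau\}\le e^{10\tau}U_X(\mathbb R^k)\le e^{11\tau}V_X\le e^{15\tau}Z_{X'}.$$

Since $n\varepsilon\ge C\ln(2/\delta)$, we have $e^{-\tau}\le\delta/4$, and every such $X'$ is safe. The test therefore fails with total probability at most $Ce^{-cn\varepsilon}\le0.005$. ■
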